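\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{mathtools,amssymb}
\usepackage[standard]{ntheorem}
\newtheorem{Assumption}{Assumption}
\newtheorem{Problem}{Problem}
\newcommand{\B}{\mathtt{blank}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\glip}{\gamma_{\mathrm{Lip}}}
\newcommand{\glin}{\gamma_{\mathrm{lin}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{\LARGE \bf MinMax Mean-Field Teams under Intermittent Sharing:\\ A Universality Theorem for the Attenuation Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies soft-constrained MinMax control of a leader-follower network of identical linear agents whose mean-field is shared only intermittently. For every finite sequential linear quadratic team with $m$ stations and arbitrary linear observations, we construct a time-invariant network that depends on one gain. As the gain grows, the optimal attenuation level of the network over all measurable strategies converges to that of the team over Lipschitz strategies, and the levels over linear strategies converge in the same way. The convergence is uniform in the number $n\ge2$ of followers and over all schedules that skip $2m+1$ consecutive interior time instants. Three consequences are proved, each for every $n\geq 2$ and in the large-population limit. First, a memoryless nonlinear law can outperform every linear strategy by an arbitrarily large factor, when enough consecutive instants are skipped. Second, the optimal level without sharing is NP-hard to approximate, even within a small power of the horizon. Third, for networks with one free gain, it is undecidable whether some value of the gain meets a prescribed level without sharing. The constructions use a decoupled noise-free leader, high-dimensional followers and strong coupling.
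\end{abstract}

\section{Introduction}
Mean-field teams are among the few decentralized control problems with a scalable solution. When identical linear agents are coupled through their average state and this average is shared, the optimal strategy is linear and is given by two Riccati equations~\cite{AM}. When the average is not shared, a large population can predict it, and the loss vanishes as the population grows~\cite{AM,HCM}. It is natural to expect that symmetry and large numbers remove the difficulties of non-classical information structures in robust control as well.

Robust mean-field games and teams have been studied in several formulations~\cite{HH,WHZ,Zaman}. The starting point of this work is the paper of Baharloo, Arabneydi and Aghdam~\cite{BAA}. They solve a leader-follower MinMax problem under mean-field sharing by two Riccati equations. They also ask for a nearly optimal strategy when the mean-field is shared only at some instants, and propose a linear one based on a predictor. An adversary, however, can move the mean-field away from any prediction. The followers must then infer it from their own states, which also carry the effect of each other's actions. For stochastic teams with a common hidden state, Bayraktar and Kara~\cite{BK} recently reduced the large-population problem to a dynamic program over policies. Such a reduction does not tell whether the linear quadratic case has a simple solution.

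General teams, without symmetry, are known to be difficult. In the stochastic setting, nonlinear strategies can be better than linear ones~\cite{Wit}, even by an unbounded factor~\cite{MS}. Discrete team problems and some constrained linear design problems are NP-hard~\cite{PT,BT}. In the MinMax setting, on the other hand, linear strategies are optimal for Witsenhausen's example~\cite{Rot}, for static teams~\cite{GBR}, and for teams in which signaling is sufficiently expensive~\cite{Gat}. The negative results rely on stations with different roles or on restricted controllers. They do not apply to identical agents that observe their own states perfectly and remember everything.

In this paper, we show that identical agents reproduce the attenuation problem of an arbitrary team. The mechanism is a consensus penalty. The adversary can show one history to half of the followers and another history to the rest. If two histories are cheap to combine in this way, the followers must act almost identically on them. With suitable weights this forces the followers to \emph{forget}, so that the population behaves at successive instants like a sequence of different stations with prescribed observations. We then construct three teams that yield an unbounded advantage for nonlinear strategies, NP-hardness, and undecidability for one-parameter families. To the best of our knowledge, neither the embedding nor these consequences were known for linear quadratic mean-field teams. They are worst-case statements about the model of~\cite{BAA}, and say nothing against weakly coupled or low-dimensional networks.

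Section~\ref{sec:prob} describes the model, and Section~\ref{sec:main} states the results. Two examples are given in Section~\ref{sec:example}, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Problem Formulation}\label{sec:prob}
Throughout, $\N_k=\{1,\ldots,k\}$ and $x_{1:k}=(x_1,\ldots,x_k)$. The Euclidean norm is $|\cdot|$, and $\|D\|$ is the operator norm of a matrix $D$. A bar denotes the average over followers, as in $\bar x_t=\frac1n\sum_{i=1}^n x^i_t$.

We use the model of~\cite{BAA} with time-invariant matrices. The leader and the followers $i\in\N_n$ evolve as
\begin{align*}
x^0_{t+1}&=A^0x^0_t+B^0u^0_t+S^0\bar x_t+d^0_t+w^0_t,\\
x^i_{t+1}&=Ax^i_t+Bu^i_t+S\bar x_t+Ex^0_t+d^i_t+w^i_t,
\end{align*}
where $u$, $d$ and $w$ denote actions, disturbances and noises. For a horizon $T$ and an attenuation parameter $\gamma>0$, the cost is $J^\gamma_n(\mathbf g,\mathbf d)=\E\,\mathcal C-\gamma^2\E\|\mathbf d\|^2$, where
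\begin{align*}
\|\mathbf d\|^2&=\sum_{t=1}^T\Big[|d^0_t|^2+\frac1n\sum_{i=1}^n|d^i_t|^2\Big],\\
\mathcal C&=\sum_{t=1}^T\Big[\frac1n\sum_{i=1}^n\big((x^i_t)^\intercal Qx^i_t+(u^i_t)^\intercal Ru^i_t\big)\\
&\qquad+(x^0_t)^\intercal Q^0x^0_t+(u^0_t)^\intercal R^0u^0_t+\bar x_t^\intercal P\bar x_t\\
&\qquad+(\bar x_t-x^0_t)^\intercal F(\bar x_t-x^0_t)+\bar u_t^\intercal H\bar u_t\Big].
\end{align*}

A \emph{schedule} specifies in advance, for each $t$, whether $z_t=\bar x_t$ or $z_t=\B$. It has a \emph{gap of length $h$} if $z_t=\B$ at $h$ consecutive instants in $\{2,\ldots,T-1\}$. A strategy $\mathbf g$ consists of Borel control laws
\[
u^0_t=g^0_t(x^0_{1:t},z_{1:t}),\qquad u^i_t=g^i_t(x^i_{1:t},z_{1:t},x^0_{1:t}).
\]
Thus the followers have perfect recall and may use different laws. The strategy is called \emph{linear} if all laws are affine. The adversary sees the past: $d_t$ is any square-integrable function of the initial states, the noises $w_{1:t-1}$, and an independent random variable of its own. By Fubini's theorem, this randomization does not change the worst-case cost.

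\begin{Assumption}\label{ass:noise}
The initial state and the noise of the leader are zero. The initial states and noises of the followers are mutually independent and square-integrable, the noises have zero mean, and their laws do not depend on $i$ or $n$.
\end{Assumption}

This assumption is in force throughout. It covers Gaussian noise, and also the \emph{noise-free case} in which all initial states and noises vanish.

\subsection{Problem statement}
Define the optimal attenuation level
\[
\gamma^\ast_n:=\inf\{\gamma>0:\ \inf_{\mathbf g}\sup_{\mathbf d}J^\gamma_n(\mathbf g,\mathbf d)<\infty\},
\]
and define $\gamma^{\mathrm{lin}}_n$ in the same way over linear strategies. For $n=\infty$, both symbols denote the upper limits as $n\to\infty$.

\begin{Problem}\label{prob}
Given a network and a schedule, determine $\gamma^\ast_n$, and determine whether $\gamma^\ast_n=\gamma^{\mathrm{lin}}_n$.
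\end{Problem}

This is the feasibility question behind \cite[Problem~2]{BAA}, which asks for a strategy whose worst-case cost approaches the value under mean-field sharing. If $\gamma<\gamma_n^\ast$, every strategy has infinite worst-case cost.

The contributions of this paper are as follows.
\begin{enumerate}
\item We show that Problem~\ref{prob} contains, as a limiting case, the corresponding problem for every finite sequential team with Lipschitz strategies.
\item We deduce that linear strategies can be arbitrarily far from optimal, that $\gamma^\ast_n$ is NP-hard to approximate, and that no algorithm can produce a finite algebraic test for $\gamma_n^\ast<\gamma$ in general.
\end{enumerate}

\section{Main Results}\label{sec:main}
A \emph{team} $\mathcal T$ with $m\geq1$ stations is a family of real matrices $D_{jl}$, $0\le l<j\le m+1$. Given a disturbance vector $v_0=\xi$, set
\[
y_j=\sum_{l<j}D_{jl}v_l,\qquad v_j=\phi_j(y_j),\quad j\in\N_m .
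\]
Station $j$ observes only $y_j$. The output is $e=\sum_{l\le m}D_{m+1,l}v_l$. Every finite-horizon linear system with zero initial state, decentralized linear measurements and a nonnegative quadratic cost has this form, with one station for each controller and instant.

Team strategies $\phi$ are normalized by $\phi_j(0)=0$. The \emph{gain} of $\phi$ is $\sup_{\xi\neq0}|e|/|\xi|$. Let $\glip(\mathcal T)$ and $\glin(\mathcal T)$ be the infimal gains over Lipschitz and over linear strategies. No bound is imposed on the Lipschitz constant. Fix an integer $\kappa$ that is at least $m+1$, $\max_j\dim v_j$ and $\sum_{j,l}\|D_{jl}\|$.

For $\lambda\ge10\kappa^3$ and $0\le j\le m$, define
\begin{gather*}
K:=6m+7,\qquad a_j:=K\big(2m^2-(m-j)^2\big),\\
\alpha_j:=\lambda^{a_j},\qquad \beta_j:=\lambda\alpha_j .
\end{gather*}
The network $\mathcal N_\lambda(\mathcal T)$ is as follows. The state of follower $i$ consists of
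\begin{itemize}
\item a port $p^i_t$, of the dimension of $\xi$;
\item registers $r^i_{l,k,t}$, of the dimension of $v_l$, for $0\le l\le m$ and $k\in\N_{2m+1}$;
\item sensors $s^i_{j,t}$, of the dimension of $y_j$, for $j\in\N_m$.
\end{itemize}
Its action is $u^i_t=(u^i_{1,t},\ldots,u^i_{m,t})$, where $u^i_{j,t}$ has the dimension of $v_j$. We also write $u^i_{0,t}:=p^i_t$. Put
\[
\hat y_{j,t+1}:=\lambda^{-1}\sum_{l<j}D_{jl}\,\bar r_{l,2(j-l)-1,t},\qquad j\in\N_{m+1},
\]
which is a linear function of $\bar x_t$. Apart from the additive term $d^i_t+w^i_t$, which acts on every component, the dynamics are
\begin{equation}\label{eq:dyn}
\begin{aligned}
p^i_{t+1}&=0, & s^i_{j,t+1}&=\beta_j\hat y_{j,t+1},\\
r^i_{l,1,t+1}&=\lambda u^i_{l,t}, & r^i_{l,k+1,t+1}&=r^i_{l,k,t}.
\end{aligned}
\end{equation}
The leader is decoupled: $A^0,B^0,S^0,E,Q^0,F$ are zero and $R^0=\mathbf I$. The followers' cost at time $t$ is
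\begin{equation}\label{eq:cost}
|\hat y_{m+1,t+1}|^2+\frac{|\bar u_t|^2}{\lambda^2}+\sum_{j=1}^m\frac{\alpha_j^2}{n}\sum_{i=1}^n|u^i_{j,t}-\bar u_{j,t}|^2 .
\end{equation}
Here $Q=\mathbf 0$, $P\succeq0$, $R\succ0$ and $R+H=\lambda^{-2}\mathbf I$, and no matrix depends on $n$. Hence the network meets the conditions that~\cite{BAA} imposes on the matrices.

\begin{theorem}\label{thm:1}
Let $\mathcal T$ be a team with $m$ stations, let $\lambda\ge10\kappa^3$, and consider $\mathcal N_\lambda(\mathcal T)$ with $n\ge2$ followers under Assumption~\ref{ass:noise}.
\begin{enumerate}
\item Let $\phi$ have gain $\gamma_0$, with every $\phi_j$ being $L$-Lipschitz, $L\ge1$. If $\gamma>\gamma_0+(\kappa L)^{m+6}/\lambda$, then for every horizon the strategy
\begin{equation}\label{eq:law}
u^0_t=0,\qquad u^i_{j,t}=\phi_j(s^i_{j,t}/\beta_j)
\end{equation}
has a worst-case cost that is bounded uniformly in $n$. This cost is zero in the noise-free case.
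\item If the schedule has a gap of length $2m+1$, then
\[
\gamma^\ast_n\ge\glip(\mathcal T)-\frac1\lambda,\qquad
\gamma^{\mathrm{lin}}_n\ge\glin(\mathcal T)-\frac1\lambda .
\]
\end{enumerate}
Consequently, $\gamma^\ast_n\to\glip(\mathcal T)$ and $\gamma^{\mathrm{lin}}_n\to\glin(\mathcal T)$ as $\lambda\to\infty$, uniformly over $2\le n\le\infty$ and over all horizons and schedules with such a gap.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:1}.
\end{proof}

The law~\eqref{eq:law} is memoryless, time-invariant and the same for all followers, and it uses no shared information. The lower bound on $\gamma_n^\ast$ holds against all Borel strategies with memory. Their regularity is forced by the adversary and is not assumed.

The first consequence is an analogue of Witsenhausen's counterexample that survives both the worst-case criterion and the large-population limit.

\begin{theorem}\label{thm:2}
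For every integer $\nu\geq2$ there is a time-invariant network such that, for all $2\le n\le\infty$ and every schedule with a gap of length $2\nu+3$,
\[
\gamma^\ast_n\le 3/\sqrt\nu\qquad\text{and}\qquad\gamma^{\mathrm{lin}}_n\ge2/3 .
\]
The upper bound is achieved by a law of the form~\eqref{eq:law}.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:2}.
\end{proof}

In the next two theorems the dimensions and the horizon are part of the input, and rational numbers are written in binary.

\begin{theorem}\label{thm:3}
Fix $2\le n\le\infty$ and $0<\varepsilon<1/4$. For time-invariant networks with rational matrices and no sharing, it is NP-hard to approximate $\gamma^\ast_n$ within the factor $T^{1/4-\varepsilon}$. The same holds for $\gamma^{\mathrm{lin}}_n$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:3}.
\end{proof}

\begin{theorem}\label{thm:4}
\begin{enumerate}
\item No algorithm, given a rational team $\mathcal T$ and a rational $\eta>0$, distinguishes $\glip(\mathcal T)\le1$ from $\glip(\mathcal T)\ge1+\eta$.
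\item Fix $2\le n\le\infty$. The following problem is undecidable. Given a time-invariant network whose entries are polynomials in $\lambda$ and $1/\lambda$ with rational coefficients, a horizon, and rationals $\gamma,\lambda_0>0$, decide whether $\gamma^\ast_n<\gamma$ holds without sharing for some $\lambda\ge\lambda_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:4}.
\end{proof}

\begin{remark}\label{rem:tarski}
The Riccati test of~\cite{BAA} under mean-field sharing is a finite system of polynomial equations and inequalities, with rational coefficients, in the data and auxiliary variables. An algorithm can write it down from the dimensions and the horizon. Without sharing, no test of this kind characterizes $\gamma^\ast_n<\gamma$, whatever its size. Otherwise Tarski's decision procedure~\cite{Tar} would solve the problem in Theorem~\ref{thm:4}. This excludes coupled Riccati equations as well as linear and bilinear matrix inequalities. We do not claim that $\gamma_n^\ast$ is uncomputable for a single network.
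\end{remark}

\section{Numerical Examples}\label{sec:example}
The numbers in this section are proved bounds, not simulations.

\textbf{Example 1.} Let $m=1$, $y_1=0$ and $e=\xi-v_1$, with scalar signals. Then $\glip=1$, and one may take $\kappa=2$ and $\lambda=80$. Under mean-field sharing, use $u^i_{1,t}=\bar r_{0,2,t}/\lambda$. The last term of~\eqref{eq:cost} vanishes. The gains from the disturbance to the other two terms are at most $\sqrt2/\lambda$ and $(1+\sqrt2/\lambda)/\lambda$, so the level is below $1/40$. With a gap of length three, Theorem~\ref{thm:1} gives $\gamma^\ast_n\ge79/80$ for every $n\ge2$.

At $\gamma=1/2$, therefore, the value under mean-field sharing is finite, while every strategy for a schedule with such a gap has infinite worst-case cost. Hence \cite[Theorem~2]{BAA} needs an additional hypothesis when the supremum is taken over all disturbances. Its predictor is driven by the saddle-point value of $\bar d_t$, which the adversary need not play.

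\textbf{Example 2.} Take the network of Theorem~\ref{thm:2} with $\nu=900$, no noise, no sharing, $T\ge1805$ and $\gamma=1/2$. Then $\gamma^\ast_n\le0.1$ and $\gamma^{\mathrm{lin}}_n\ge2/3$. The law~\eqref{eq:law} has worst-case cost zero, which is also the value under mean-field sharing. It thus solves \cite[Problem~2]{BAA} exactly for every $n\ge2$, while every linear strategy has infinite worst-case cost.

\section{Conclusions}\label{sec:conclusion}
Once the mean-field is withheld for long enough, networks of identical followers approximate the attenuation problem of any finite sequential linear quadratic team with Lipschitz strategies, at every population size $n\geq2$. In general, then, symmetry and large numbers alone do not make MinMax mean-field teams tractable. The networks constructed here are high-dimensional and strongly coupled. The shortest gap for which linear strategies can fail, and their optimality for scalar followers, are not settled by these results.

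\appendices
\section{Proof of Theorem~\ref{thm:1}}\label{app:1}
Set all states and actions to zero for $t\le0$. Put $\tilde d^i_0:=x^i_1$ and $\tilde d^i_t:=d^i_t+w^i_t$ for $t\ge1$. Define
\[
y_{j,t}:=\sum_{l<j}D_{jl}\,\bar u_{l,t-2(j-l)},\qquad \eta_{j,t}:=\hat y_{j,t}-y_{j,t}.
\]
By~\eqref{eq:dyn}, $\bar r_{l,k,t}-\lambda\bar u_{l,t-k}$ is a sum of $k$ delayed averages of $\tilde d$, taken from $k$ different register components. Hence $\eta$ is a linear function of the register components of $\tilde d$.

\subsection{The upper bound}
Fix a sample path and let $\Delta^2:=\frac1n\sum_{i,t}|\tilde d^i_t|^2$. In this subsection, $\|\cdot\|$ applied to a signal is the $\ell^2$ norm in time. Since $2m+1\le\kappa^2$, we have $\|\eta_j\|\le\kappa^2\Delta/\lambda$.

The argument of $\phi_j$ in~\eqref{eq:law} equals $\hat y_{j,t}$ plus $\beta_j^{-1}$ times the corresponding sensor component of $\tilde d^i_{t-1}$. Therefore the last term of~\eqref{eq:cost}, summed over time, is at most $(L\Delta/\lambda)^2$, and
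\[
\|\bar u_j-\phi_j(y_j)\|\le\epsilon:=2L\kappa^2\Delta/\lambda .
\]
Let $v_{j,t}$ be the action of station $j$ in the team with disturbance $\bar p_{t-2j}$. Induction on $j$ gives
\[
\|v_j\|\le(\kappa L)^j\Delta,\qquad\|\bar u_j-v_j\|\le(\kappa L)^j\epsilon .
\]
Since $\phi$ has gain $\gamma_0$, it follows that
\begin{align*}
\|\hat y_{m+1}\|&\le\gamma_0\Delta+\kappa(\kappa L)^m\epsilon+\kappa^2\Delta/\lambda,\\
\|\bar u\|/\lambda&\le\kappa(\kappa L)^m(\Delta+\epsilon)/\lambda .
\end{align*}
Adding the three contributions, we obtain
\[
\sqrt{\mathcal C}\le\big(\gamma_0+7(\kappa L)^{m+3}/\lambda\big)\Delta .
\]
As $\kappa L\ge2$, the factor on the right is smaller than $\gamma$. Moreover, $\Delta\le\|\mathbf d\|+W$, where $W^2=\frac1n\sum_i(|x^i_1|^2+\sum_t|w^i_t|^2)$. Thus $\mathcal C-\gamma^2\|\mathbf d\|^2\le CW^2$ with $C$ independent of $n$. This proves part~1, since $\mathbf d=0$ gives a nonnegative cost.

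\subsection{The lower bound}
Let $z_t=\B$ for $\tau\le t\le\tau+2m$, where $\tau\ge2$ and $\tau+2m<T$. Suppose that $\sup_{\mathbf d}J^\gamma_n(\mathbf g,\mathbf d)<\infty$. We construct a team strategy of gain at most $\gamma+1/\lambda$. The zero strategy has gain at most $\kappa$, so we may assume $\gamma\le\kappa$.

\emph{Step 1: Conditioning on the past.} An \emph{attack} is a disturbance that vanishes before time $\tau-1$ and acts only on ports and sensors. Under an attack, $x^0_t\equiv0$. Let $\mathcal F$ be generated by the initial states and $w_{1:\tau-2}$. It determines all states and actions up to time $\tau-1$.

For an attack with finite conditional energy, let $Z(\mathbf d):=\E[\mathcal C-\gamma^2\|\mathbf d\|^2\mid\mathcal F]$. For any sequence $(\mathbf d_k)$ of such attacks, $\sup_kZ(\mathbf d_k)$ is almost surely finite. Indeed, given $\mathcal F$, the adversary may choose the best of the zero attack and those $\mathbf d_k$, $k\le M$, whose conditional energy is at most $M$. The claim follows by monotone convergence as $M\to\infty$.

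Only countably many attacks are used below. We therefore fix a realization of the past, and let $\E$ and $\|\cdot\|_2$ denote the conditional expectation and the conditional $L^2$ norm. There is a constant $b$ such that all these attacks satisfy
\begin{equation}\label{eq:gain}
(\E\,\mathcal C)^{1/2}\le\gamma(\E\|\mathbf d\|^2)^{1/2}+b .
\end{equation}
Enlarge $b$ so that $b/\beta_m$ bounds every $\|\eta_{j,t}\|_2$ and the $L^2$ norm of every $\bar w_t$. These norms do not depend on the attack.

\emph{Step 2: Pure runs.} For rational $\xi$, \emph{run $\xi$} is the attack that applies $\xi$ to every port at time $\tau-1$ and does nothing else. Put $N(\xi):=\kappa|\xi|+b$. From~\eqref{eq:cost} and~\eqref{eq:gain}, for $\tau\le t\le T$,
\begin{gather}
\|y_{m+1,\tau+2m+2}\|_2\le\gamma|\xi|+2b,\label{eq:P1}\\
\|\bar u_{l,t}\|_2\le\lambda N(\xi),\quad 0\le l\le m,\label{eq:P2}\\
\E\frac1n\sum_i|u^i_{l,t}-\bar u_{l,t}|^2\le\frac{N(\xi)^2}{\alpha_l^2},\quad l\in\N_m.\label{eq:P3}
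\end{gather}
Consider runs $\xi$ and $\xi'$, driven by independent noises from time $\tau-1$ on, and mark the second by primes. Define
\begin{gather*}
\Delta u_{l,t}:=\|\bar u_{l,t}-\bar u'_{l,t}\|_2,\qquad \Delta y_{l,t}:=\|y_{l,t}-y'_{l,t}\|_2,\\
N:=N(\xi)+N(\xi'),\\
\Theta_t:=\max\Big\{\lambda^{a_0}N,\ \max_{l\in\N_m,\,t'\le t}\beta_l\Delta y_{l,t'}\Big\}.
\end{gather*}
Both differences vanish for $t<\tau$.

\emph{Step 3: Splicing two runs.} We claim that
\begin{equation}\label{eq:splice}
\alpha_j\Delta u_{j,t}\le\lambda\Theta_t,\qquad j\in\N_m,\quad\tau\le t\le\tau+2m .
\end{equation}
The argument resembles indistinguishability proofs in distributed computing~\cite{FLM}. Let $I$ be a set of $\lfloor n/2\rfloor$ followers, and $\theta:=|I|/n\in[1/3,1/2]$. The adversary draws an independent copy of the noises from time $\tau-1$ on. It simulates run $\xi$ with the true noises in $I$ and the copies outside $I$, and run $\xi'$ with the opposite choice. The two simulated runs are independent.

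The actual trajectory is marked by $\circ$. At time $\tau-1$, the adversary applies $\xi$ to the ports in $I$ and $\xi'$ to the others. For $\tau\le t'\le t$, it applies at time $t'-1$ the disturbance
\[
\beta_l(\hat y_{l,t'}-\hat y^\circ_{l,t'})\ \text{ in }I,\qquad
\beta_l(\hat y'_{l,t'}-\hat y^\circ_{l,t'})\ \text{ outside }I
\]
to sensor $l$. These quantities are known at time $t'-1$. Nothing is shared during the gap. Hence, by induction, every follower has the same states and actions up to time $t$ as in the run assigned to it.

By~\eqref{eq:P3} for $l\ge1$, and by the choice of $b$ for $l=0$,
\[
\|\bar u^\circ_{l,t'}-\theta\bar u_{l,t'}-(1-\theta)\bar u'_{l,t'}\|_2\le N/\alpha_1,\qquad t'\le t.
\]
Since $\beta_m/\alpha_1\le\lambda^{a_0}$, each sensor disturbance has $L^2$ norm at most
\[
\beta_l\big(\Delta y_{l,t'}+\kappa N/\alpha_1+N/\beta_m\big)\le2\kappa\Theta_t .
\]
The port disturbance obeys the same bound. Each follower receives at most $m(2m+1)+1\le2\kappa^2$ such terms, so $(\E\|\mathbf d\|^2)^{1/2}\le3\kappa^2\Theta_t$.

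On the other hand, the last term of~\eqref{eq:cost} at $(j,t)$, together with~\eqref{eq:P3} and the triangle inequality, gives
\[
(\E\,\mathcal C)^{1/2}\ge\alpha_j\sqrt{\theta(1-\theta)}\,\Delta u_{j,t}-N\ge\tfrac13\alpha_j\Delta u_{j,t}-N .
\]
By~\eqref{eq:gain}, $\alpha_j\Delta u_{j,t}\le3(3\kappa^3+2)\Theta_t\le\lambda\Theta_t$. This proves~\eqref{eq:splice}.

\emph{Step 4: Forgetting.} We show that only one entry of $\Theta_{\tau+2j}$ matters. The exponents satisfy $a_j-a_{j-1}\ge K$ and
\begin{equation}\label{eq:concave}
a_l-a_{l-q}+a_{k-q}\le a_k-2K,\quad 1\le q\le k<l\le m .
\end{equation}
By~\eqref{eq:P2},
\begin{equation}\label{eq:late}
\beta_l\Delta y_{l,t}\le\beta_l\kappa\lambda N\le\lambda^{a_l+3}N .
\end{equation}
For $\tau\le t\le\tau+2m$, let $k=\lfloor(t-\tau)/2\rfloor$. We prove by induction on $t$ that
\begin{equation}\label{eq:early}
\beta_l\Delta y_{l,t}\le\lambda^{a_k+3-K}N\qquad\text{for }k<l\le m.
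\end{equation}
Together with~\eqref{eq:late}, this bound up to time $t$ implies $\Theta_t\le\lambda^{a_k+3}N$.

The signal $y_{l,t}$ is a combination of the $\bar u_{l-q,t-2q}$, $1\le q\le l$. If $q>k$, then $t-2q<\tau$ and the two runs agree. If $q\le k$, then $l-q\ge1$. In this case~\eqref{eq:splice}, the induction hypothesis and~\eqref{eq:concave} give
\[
\beta_l\Delta u_{l-q,t-2q}\le\lambda^{a_l-a_{l-q}+a_{k-q}+5}N\le\lambda^{a_k+5-2K}N .
\]
Summing over $q$ costs a factor $\kappa\le\lambda$, and~\eqref{eq:early} follows.

By~\eqref{eq:late} for $l<j$ and~\eqref{eq:early} for $l\ge j$, every entry of $\Theta_{\tau+2j}$ other than $\beta_j\Delta y_{j,\tau+2j}$ is at most $\lambda^{a_j+3-K}N$. Write $U_j:=\bar u_{j,\tau+2j}$ and $Y_j:=y_{j,\tau+2j}=\sum_{l<j}D_{jl}U_l$. Then~\eqref{eq:splice} yields, for $j\in\N_m$,
\begin{equation}\label{eq:forget}
\|U_j-U'_j\|_2\le\lambda^2\|Y_j-Y'_j\|_2+\lambda^{4-K}N .
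\end{equation}

\emph{Step 5: Removing the noise.} Take $\xi'=\xi$. Since $\|U_0-U_0'\|_2\le2b/\beta_m$, induction in~\eqref{eq:forget} gives $\|U_j-U'_j\|_2\le2\lambda^{3j+4-K}N(\xi)$. As $U_j'$ is an independent copy of $U_j$, this also bounds $\|U_j-\E U_j\|_2$. Hence
\[
\|Y_j-\E Y_j\|_2\le\lambda^{3m+2-K}N(\xi),\qquad j\in\N_m .
\]
Let $\mathsf u_j(\xi):=\E U_j$ and $\mathsf y_j(\xi):=\E Y_j$, so that $\mathsf u_0(\xi)=\xi$. With $\delta:=\lambda^{3m+5-K}=\lambda^{-3m-2}$, inequality~\eqref{eq:forget} gives for all rational $\xi,\xi'$
\begin{multline}\label{eq:lip}
|\mathsf u_j(\xi)-\mathsf u_j(\xi')|\le\lambda^2|\mathsf y_j(\xi)-\mathsf y_j(\xi')|\\
+\delta\big(N(\xi)+N(\xi')\big).
\end{multline}

\emph{Step 6: The team strategy.} Following McShane~\cite{McS}, define coordinate $c$ of $\phi_j$ by
\[
\phi^c_j(y):=\inf_{\xi}\big[\mathsf u^c_j(\xi)+\delta N(\xi)+\lambda^2|y-\mathsf y_j(\xi)|\big].
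\]
By~\eqref{eq:lip}, this function is finite and $\lambda^2$-Lipschitz, and
\begin{equation}\label{eq:fit}
|\phi^c_j(\mathsf y_j(\xi))-\mathsf u^c_j(\xi)|\le\delta N(\xi).
\end{equation}
Run the team with $\phi$, and let $\epsilon_j:=|v_j-\mathsf u_j(\xi)|$. Then $\epsilon_0=0$ and $\epsilon_j\le\kappa^{3/2}\lambda^2\max_{l<j}\epsilon_l+\sqrt\kappa\,\delta N(\xi)$, so $\epsilon_j\le\lambda^{3j}\delta N(\xi)$. By~\eqref{eq:P1},
\[
|e|\le\gamma|\xi|+2b+\kappa\lambda^{-2}N(\xi)\le(\gamma+1/\lambda)|\xi|+3b .
\]
This holds for rational $\xi$, and by continuity for all $\xi$. The functions $\phi_j(My)/M$ satisfy the same bound with $3b/M$ in place of $3b$. They are uniformly Lipschitz, so a subsequence converges locally uniformly as $M\to\infty$. The limit is Lipschitz, vanishes at zero, and has gain at most $\gamma+1/\lambda$.

If $\mathbf g$ is linear, then $\mathsf u_j$ and $\mathsf y_j$ are affine in $\xi$. Let $\mathsf U_j$ and $\mathsf Y_j$ be their linear parts. Taking $\xi'=0$ in~\eqref{eq:lip} and scaling $\xi$ gives
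\[
|\mathsf U_j\xi|\le\lambda^2|\mathsf Y_j\xi|+\delta\kappa|\xi| .
\]
By the Hahn--Banach theorem, each coordinate of $\mathsf U_j\xi$ is a linear functional of $\mathsf Y_j\xi$ of norm at most $\lambda^2$, plus a linear functional of $\xi$ of norm at most $\delta\kappa$. Take the first functional as $\phi^c_j$. Then~\eqref{eq:fit} holds for the linear parts with $b=0$, and the same error estimate gives a linear strategy of gain at most $\gamma+1/\lambda$. This proves part~2.

The convergence statement follows from part~2 and from part~1 applied to a nearly optimal $\phi$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:2}}\label{app:2}
We combine coding along curves~\cite{Sha} with the idea of shifted coverings from the superposition theorems of Kolmogorov and Ostrand~\cite{Ost}.

Let $\xi\in\R^2$. The first station observes $\xi$ and outputs scalars $h_1,\ldots,h_\nu$. For each $j\in\N_\nu$, one further station observes $h_j$ alone and outputs $\hat\xi_j\in\R^2$. The output is $e=\nu^{-1/2}(\xi-\hat\xi_j)_{j\in\N_\nu}$. Thus $m=\nu+1$.

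Under a linear strategy, $\hat\xi_j=M_j\xi$ with $M_j$ of rank at most one. Each $\mathbf I-M_j$ then has Frobenius norm at least one, and so does the map $\xi\mapsto e$. Hence $\glin\ge1/\sqrt2$.

Now identify $\R^2$ with $\mathbb C$ and write $\xi=r\exp(\mathrm i\vartheta)$. Let $\chi:\R\to[-\pi,\pi]$ be Lipschitz and $2\pi$-periodic, with $\chi(\omega)=\omega$ for $|\omega|\le\pi-\pi/\nu$. For $M>0$ set
\begin{align*}
\omega_j&=\vartheta-M\log r-2\pi j/\nu,\\
h_j&=r\exp(\chi(\omega_j)/M),\\
\hat\xi_j&=|h_j|\exp\big(\mathrm i(M\log|h_j|+2\pi j/\nu)\big),
\end{align*}
with value zero at the origin. The maps $\xi\mapsto h_j$ and $h_j\mapsto\hat\xi_j$ are continuous with bounded derivatives, and hence Lipschitz. Substitution gives
\[
\hat\xi_j=\xi\,\exp(\chi(\omega_j)/M)\,\exp\big(\mathrm i(\chi(\omega_j)-\omega_j)\big).
\]
The last factor equals one unless $\omega_j$ lies, modulo $2\pi$, in an open arc of length $2\pi/\nu$. This happens for at most one $j$. The gain is therefore at most $2/\sqrt\nu+\exp(\pi/M)-1$, and $\glip\le2/\sqrt\nu$. Apply Theorem~\ref{thm:1}, first with $M$ large and then with $\lambda$ large. \hfill$\blacksquare$

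\section{Proof of Theorem~\ref{thm:3}}\label{app:3}
We use the gap reduction of Feige and Kilian~\cite{FK}, derandomized by Zuckerman~\cite{Zuc}: for every $0<\varepsilon<1/2$, it is NP-hard to distinguish $\nu$-vertex graphs with chromatic number at most $\nu^\varepsilon$ from those in which every independent set has at most $\nu^\varepsilon$ vertices.

Given a graph, put $M=2\nu$ and $\rho=\lceil\sqrt\nu\rceil$. The disturbance consists of a scalar $a$ and a scalar $\xi_{ij}$ for each edge $ij$. The first station observes $a$ and outputs $h\in\R^\nu$. For each edge, one station observes $h_i-h_j+\xi_{ij}$ and outputs $\hat a_{ij}$. The output is
\[
e=\big(h/(M\rho),\ (Ma-\hat a_{ij})_{ij}\big).
\]

If $c$ is a proper coloring with values in $\N_k$, $k\le\nu$, take $h_i=Mac_i/\sqrt k$. Let station $ij$ multiply its observation by $\sqrt k/(c_i-c_j)$. This linear strategy has gain at most $\sqrt k$ and Lipschitz constant at most $L=2\nu^2$.

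Conversely, let a strategy have gain $\gamma\le\nu$, and take $a=1$. For a single edge choose $\xi_{ij}=h_j-h_i$, so that $\hat a_{ij}=0$. Then $M^2\le\gamma^2(1+|h_i-h_j|^2)$. Hence
\[
|h_i-h_j|\ge M/(2\gamma)\qquad\text{on every edge}.
\]
With all $\xi_{ij}=0$ we get $|h|^2\le4\nu M^2\gamma^2$, so at least $\nu/2$ vertices satisfy $|h_i|\le3M\gamma$. Cover this range by at most $12\gamma^2+1$ half-open intervals of length $M/(2\gamma)$. The vertices in each interval form an independent set. Thus some independent set has at least $\nu/(24\gamma^2+2)$ vertices.

Take $\lambda=(\kappa L)^{m+6}$ and $T=2m+3\le\nu^2+5$, with $\kappa$ polynomial in $\nu$. The entries of $\mathcal N_\lambda(\mathcal T)$ have polynomially many bits and can be computed in polynomial time. By Theorem~\ref{thm:1}, both $\gamma^\ast_n$ and $\gamma^{\mathrm{lin}}_n$ are at most $\nu^{\varepsilon/2}+1$ in the first case of the gap problem. In the second case both are at least $\frac15\nu^{(1-\varepsilon)/2}-1$, for large $\nu$. The ratio of these bounds exceeds $T^{1/4-\varepsilon}$ for large $\nu$. \hfill$\blacksquare$

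\section{Proof of Theorem~\ref{thm:4}}\label{app:4}
By \cite[Theorem~1.1(a)]{CKMVW}, the following problem is undecidable: given finite simplicial complexes $Y_0\subseteq Y$ and a simplicial map $f$ from $Y_0$ to a fixed triangulation of the sphere $S^2$, decide whether $f$ extends continuously to $Y$. This result was applied to robust solvability of equations in~\cite{FrK}.

We first encode this problem in a team whose disturbance is confined to a set $X$. We then show that a single quadratic cost can impose the confinement. Write $\R X:=\{t\omega:t\in\R,\ \omega\in X\}$.

\begin{lemma}\label{lem:top}
From $(Y,Y_0,f)$ one can compute a rational two-station team with disturbance $\omega$ and scalar output $e_0$, a compact set $X$ with computable finite rational nets, and positive integers $C$ and $R_0\ge\max_X|\omega|$, such that:
\begin{enumerate}
\item if $f$ does not extend, every continuous strategy has $|e_0|\ge1/2$ at some $\omega\in X$;
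\item if $f$ extends, some Lipschitz strategy satisfies $|e_0|\le C\dist(\omega,\R X)$ for all $\omega$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume $Y_0\neq\emptyset$. Realize $Y$ in $\R^k$ with the unit vectors as vertices. By Steinitz's theorem, realize the sphere as the boundary of a rational convex polytope with the origin in its interior. Then $f$ is the restriction of a rational linear map $\Phi:\R^k\to\R^3$, and after scaling $|\Phi x|\ge4$ on $Y_0$. By radial projection, $f$ extends if and only if some continuous nowhere-zero map $\tilde f:Y\to\R^3$ equals $\Phi$ on $Y_0$.

Let $\varrho(x)$ be the distance from $x$ to $Y_0$ in the maximum norm. Write $\omega=(c,x,q,\sigma,b)$ and
\[
X:=\{(1,\,x,\,b\varrho(x),\,b\Phi x,\,b):\ x\in Y,\ b\in\{0,1\}\}.
\]
Rational grids in $Y$ give rational nets in $X$. The team is
\[
v=\phi_1(c,x,q)\in\R^3,\quad\hat b=\phi_2(c,\sigma+v),\quad e_0=b-\hat b .
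\]

If $|e_0|<1/2$ on $X$, then for each $x\in Y$ the second station has different observations for $b=0$ and $b=1$. Hence
\[
\tilde f(x)=\Phi x+\phi_1(1,x,\varrho(x))-\phi_1(1,x,0)
\]
is nowhere zero. It equals $\Phi$ on $Y_0$, which proves part~1.

For part~2, let $\tilde f$ be given. Take an integer $\Lambda\ge\|\Phi\|$ and put $\delta=1/(32k\Lambda)$. On the closed $4\delta$-neighborhood $Y^+$ of $Y$ in the maximum norm, define
\[
\pi(x):=(x-4\delta)_+/\|(x-4\delta)_+\|_1,
\]
where the subtraction and the positive part act coordinatewise. If $x^\ast\in Y$ and $\|x-x^\ast\|_\infty\le4\delta$, then $x^\ast-8\delta\le(x-4\delta)_+\le x^\ast$. So $\pi(x)$ lies in the smallest face containing $x^\ast$, and $|\pi(x)-x^\ast|\le16k\delta$.

Choose a compactly supported Lipschitz map $\Psi:\R^k\to\R^3$ that is within distance one of $(\Lambda+4)\tilde f(\pi(x))/|\tilde f(\pi(x))|$ on $Y^+$. With $\zeta(s):=\min\{1,\max\{0,s-1\}\}$, set
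\[
\phi_1=c\,\zeta\big(q/(\delta c)\big)\Psi(x/c),\qquad\phi_2(c,y)=c\,\zeta(|y/c|),
\]
and let both vanish at $c=0$. These maps are Lipschitz and commute with multiplication by real scalars.

Suppose that $c=1$ and $|\omega-\omega^\ast|\le\delta$ for some $\omega^\ast\in X$. We check that $\hat b=b^\ast$.
\begin{itemize}
\item If $b^\ast=0$, then $q\le\delta$, $v=0$ and $|\sigma|\le1$. So $\hat b=0$.
\item If $b^\ast=1$ and $q\ge2\delta$, then $|v|\ge\Lambda+3$ and $|\sigma|\le\Lambda+1$. So $\hat b=1$.
\item If $b^\ast=1$ and $q<2\delta$, then $\varrho(x^\ast)<3\delta$, and hence $\pi(x)\in Y_0$. Also $|\sigma-\Phi\pi(x)|\le\delta+16k\delta\Lambda\le1$. In the direction of $\Phi\pi(x)$, the component of $\sigma$ is at least $3$ and that of $v$ is nonnegative. So $\hat b=1$.
\end{itemize}

For general $\omega$, let $r=\dist(\omega,\R X)=|\omega-t\omega^\ast|$. Since $|c-t|\le r$, we have $|\omega-c\omega^\ast|\le2R_0r$. If $2R_0r<\delta|c|$, then $\hat b=b^\ast c$ by scaling, and $|e_0|\le2R_0r$. Otherwise $|e_0|\le2R_0r+|c|\le4R_0r/\delta$. Take $C=4R_0/\delta$.
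\end{proof}

The next three-station team makes it unprofitable for the adversary to use two scalars $a$ and $b$ at once. One signal serves two receivers with complementary side information, as in network coding~\cite{ACLY}. For $h=h(a,b)$, define
\begin{multline*}
\Omega:=h^2+\big(a-\psi_1(h+\xi_1,b)\big)^2+\big(b-\psi_2(h+\xi_2,a)\big)^2\\
-a^2-b^2-\xi_1^2-\xi_2^2 .
\end{multline*}

\begin{lemma}\label{lem:or}
Consider functions $h,\psi_1,\psi_2:\R^2\to\R$ that vanish at the origin.
\begin{enumerate}
\item If $ab=0$, then $\Omega\ge0$ for some $(\xi_1,\xi_2)$ with $\xi_1^2+\xi_2^2=h^2$.
\item For $0<\mu\le1/2$, there are Lipschitz functions of this kind such that, for all $a,b,\xi_1,\xi_2$,
\[
\Omega\le-2\mu^2|ab|+7\mu^4(a^2+b^2).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
If $b=0$, take $(\xi_1,\xi_2)=(-h,0)$. The case $a=0$ is symmetric. This proves part~1.

For part~2, let
\[
G(b,y):=\sgn(b)\min\Big\{1,\Big(1+\frac{\mu^3}2\log\frac{|b|}{\mu^2|y|}\Big)_+\Big\},
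\]
with $G(0,y)=0$ and $G(b,0)=\sgn b$. The function $\psi(y,b):=\mu G(b,y)y$ vanishes when $|b/y|$ is small. It is continuous with bounded derivatives, and hence Lipschitz. Take $\psi_1=\psi_2=\psi$ and
\[
h=\psi(a,b)+\psi(b,a)=\mu(g_1a+g_2b),
\]
where $g_1=G(b,a)$ and $g_2=G(a,b)$. Since $|ay\log|y/a||\le a^2+y^2$, we have
\[
|ay|\,|G(b,y)-g_1|\le\tfrac12\mu^3(a^2+y^2).
\]
With $y=h+\xi_1$, it follows that
\begin{align*}
&(a-\psi(y,b))^2-a^2-\xi_1^2\\
&\quad\le-2\mu g_1ay+\mu^4a^2+2\mu^2y^2-(y-h)^2\\
&\quad=-h^2+2\mu g_2by-(1-2\mu^2)y^2+\mu^4a^2\\
&\quad\le-h^2+\mu^2g_2^2b^2+4\mu^4b^2+\mu^4a^2 .
\end{align*}
The last step maximizes over $y$ and uses $(1-2\mu^2)^{-1}\le1+4\mu^2$. Adding the symmetric bound and $h^2$ gives
\[
\Omega\le-2\mu^2g_1g_2ab+5\mu^4(a^2+b^2).
\]
The product $g_1g_2ab$ is nonnegative, and it equals $|ab|$ when $\mu^2\le|b/a|\le\mu^{-2}$. Otherwise $|ab|\le\mu^2(a^2+b^2)$. In both cases the claim follows.
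\end{proof}

\emph{The combined team.} Put $\epsilon=1/(6C)$, and compute rational points $\omega_1,\ldots,\omega_\nu\in X$ such that every point of $X$ is within $\epsilon$ of one of them. Let $\mu\le1/(16C^2R_0^2\nu)$ be the inverse square of an integer. Choose a rational $\rho>0$ with
\[
\theta:=\rho^2-(\nu-1)\mu^{-3}\in[1,2].
\]
For $a\in\R^\nu$, feed $\omega=\sum_ia_i\omega_i+\epsilon\xi_0$ to the team of Lemma~\ref{lem:top}. For each pair $i<j$, add a copy of the three stations of Lemma~\ref{lem:or}, with inputs $(a_i,a_j)$, signal $h_{ij}$, its own disturbance $\xi_{ij}\in\R^2$, and form $\Omega_{ij}$.

Let the disturbance of the resulting team $\mathcal T$ be
\[
\xi=\big(\rho a,\ \xi_0,\ \mu^{-3/2}(\xi_{ij})_{i<j}\big).
\]
Let its output $e$ consist of $4e_0$ and of $\mu^{-3/2}$ times the three quantities whose squares enter each $\Omega_{ij}$ with a positive sign. Then $\mathcal T$ is rational, and
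\begin{equation}\label{eq:form}
|e|^2-|\xi|^2=16e_0^2-\theta|a|^2-|\xi_0|^2+\mu^{-3}\sum_{i<j}\Omega_{ij}.
\end{equation}

\emph{Suppose that $f$ extends.} Use the strategies from part~2 of the two lemmas. Let $\Sigma=\sum_{i<j}|a_ia_j|$, and let $|a_l|$ be maximal. Then
\[
\dist(\omega,\R X)\le R_0\sum_{j\ne l}|a_j|+\epsilon|\xi_0|\le R_0\sqrt{\nu\Sigma}+\epsilon|\xi_0| .
\]
Hence $16e_0^2\le2\Sigma/\mu+|\xi_0|^2$. Also,
\[
\mu^{-3}\sum_{i<j}\Omega_{ij}\le-2\Sigma/\mu+7\mu\nu|a|^2\le-2\Sigma/\mu+|a|^2 .
\]
Thus~\eqref{eq:form} is nonpositive, and $\glip(\mathcal T)\le1$.

\emph{Suppose that $f$ does not extend.} Consider a Lipschitz strategy of gain $\gamma\le2$. By Lemma~\ref{lem:top}, there are a coordinate unit vector $a$ and a vector $\xi_0$ with $|\xi_0|\le1$ for which $|e_0|\ge1/2$. Taking all $\xi_{ij}=0$ shows that $\mu^{-3}\sum h_{ij}^2\le4(\rho^2+1)$.

Now choose the $\xi_{ij}$ by part~1 of Lemma~\ref{lem:or}. This changes neither $e_0$ nor the $h_{ij}$. Then $|\xi|^2\le5(\rho^2+1)$, and~\eqref{eq:form} is at least $4-2-1=1$. Hence $\gamma^2\ge1+1/(5\rho^2+5)$, and
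\[
\glip(\mathcal T)\ge1+\eta,\qquad\eta:=1/(15\rho^2+15).
\]
Both $\mathcal T$ and $\eta$ are computed from $(Y,Y_0,f)$, which proves part~1 of the theorem.

For part~2, take $\mathcal N_\lambda(\mathcal T)$ with $T=2m+3$, $\gamma=1+\eta/2$ and $\lambda_0=\max\{10\kappa^3,4/\eta\}$. If $f$ extends, Theorem~\ref{thm:1} gives $\gamma^\ast_n<\gamma$ for all large $\lambda$. If it does not, the same theorem gives $\gamma^\ast_n\ge1+3\eta/4>\gamma$ for all $\lambda\ge\lambda_0$. \hfill$\blacksquare$

\end{document}
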